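# Random Majority and Recursive Random Edge beyond the Klee-Minty Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Joswig and Kaibel introduced the pivot rules *Random Majority* and *Recursive Random Edge* for the Simplex Algorithm. They proved that on the $d$-dimensional Klee-Minty cube the first needs at most $d$ steps and the second $O(d^2)$ steps in expectation.

We extend the analysis to all linear programs over deformed products of $d$ segments. On this class, the worst case of Random Majority is $(2-o(1))^d$ steps, however ties are broken. The worst-case expected number of steps of Recursive Random Edge is $\exp(\Theta(d^{2/3}))$, and the upper bound also covers all of Matoušek's abstract objective functions. On linear programs over arbitrary combinatorial $d$-cubes, the worst-case expected number of steps of Recursive Random Edge is $2^{\Theta(d)}$.

AMS Subject Classification: 90C05, 52B12, 68W20

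## 1 Introduction

The Simplex Algorithm maximizes a linear function over a polytope by walking along improving edges, and a *pivot rule* tells it which edge to take. Combinatorial cubes have been the standard test case for pivot rules since the work of Klee and Minty [11]. Amenta and Ziegler [1] showed that the classical bad examples all come from one construction, the *deformed product*.

Randomized rules are harder to defeat. Random-Facet, due to Kalai [10] and to Matoušek, Sharir, and Welzl [13], takes $\exp(O(\sqrt d))$ expected steps on every $d$-cube [6]. Random-Edge takes $\Theta(d^2)$ expected steps from the worst vertex of the Klee-Minty cube [2, 7]. Superpolynomial lower bounds for these rules were first found for abstract objective functions [12, 14] (see also [8]), and later for linear programs by Friedmann, Hansen, and Zwick [5].

Joswig and Kaibel [9] proposed two further rules, Random Majority (RM) and Recursive Random Edge (RRE). Their main results concern the Klee-Minty cubes. There RM always follows a shortest path to the top, and RRE takes at most $\lfloor (d+1)^2/4\rfloor$ expected steps. They suggested that the analysis might carry over to more general programs, and they tested both rules on random deformed products and Matoušek functions of dimension at most 10.

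The closest later result is due to Schurr and Szabó [15]. They constructed abstract objective functions on which the bottom-top paths underlying RRE are exponentially long, so RRE is exponential on abstract cubes. A recent preprint [17] gives a superpolynomial lower bound for all algorithms on abstract cubes. These bounds do not concern linear programs. The bounds of Black [3] and of Disser, Loho, Maat, and Mosis [4] do, and they apply to whole families of rules, but RM and RRE are not among them. We know of no earlier superpolynomial lower bound for either rule on linear programs, and of no subexponential upper bound for RRE on deformed products.

In this paper we find the worst-case growth of both rules on deformed products of segments. RM can take $(2-o(1))^d$ steps, which is optimal since there are only $2^d$ vertices. For RRE we prove upper and lower bounds of the form $\exp(\Theta(d^{2/3}))$. We then show that the subexponential bound fails for general linear programs on cubes. Finally, the quadratic bound of [9] remains true for every Matoušek function that comes from a linear program.

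Sections 2 and 3 describe the cubes and the rules, and Section 4 states the results. The proofs are in the Appendix.

## 2 Special Cubes

We identify the vertices of a combinatorial $d$-cube with $\{0,1\}^d$ and call $1,\dots,d$ its *directions*. An *abstract objective function* (AOF) is an acyclic orientation of the graph with a unique sink in every nonempty face. Every face $F$ then also has a unique source. We call the sink and the source the *top* and the *bottom* of $F$. Let $I(v)$ be the set of directions of the edges leaving $v$. Linear objective functions are always assumed to be nonconstant on every edge.

An AOF is *triangular* if the directions can be numbered so that whether $k\in I(v)$ depends only on $v_1,\dots,v_k$. This property is inherited by faces. *Matoušek functions* [12] are the triangular AOFs for which $v\mapsto I(v)$ is an affine map over $\mathbb F_2$. The Klee-Minty orientation is one of them: a step in direction $k$ changes $I(v)$ exactly in $k,\dots,d$.

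For a matrix $A=(a_{jk})$ with zero diagonal and a vector $\beta$, let

$$P(A,\beta)=\Big\{t\in\mathbb R^d \;:\; 0\le t_k\le \beta_k+\sum_j a_{jk}t_j \text{ for all } k\Big\}.$$

We use two kinds of these polytopes.

**Deformed cubes.** Here $A$ is strictly lower triangular, and the upper bound on $t_k$ is positive on the polytope defined by the inequalities for $t_{k+1},\dots,t_d$. Up to affine equivalence, these are exactly the iterated deformed products of $d$ segments considered in [1] and [9, Section 5]. Indeed, each such product bounds a new coordinate by two affine functions of the old ones, and a shear turns the lower function into $0$. Every strictly lower triangular $A$ occurs, for instance with $\beta_k=1+2\sum_{j>k}|a_{jk}|\beta_j$.

**Dominant cubes.** Here $\beta=(1,\dots,1)$ and $\sum_{j,k}|a_{jk}|<\frac12$. All points of $P(A,\beta)$ satisfy $\|t\|_\infty\le2$, so the two inequalities for $t_k$ are never tight together. Every choice of one equation from each pair has a unique solution, and this solution is feasible. Hence the polytope is a combinatorial cube.

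In both cases, $v_k=1$ means that $t_k$ is at its upper bound. We will use the following form of the reduced costs.

**Lemma 2.1** *Let $c$ be a linear objective function on a deformed or dominant cube. For a vertex $v$, define $y$, $z$, and $r$ by*

$$y=c+Az,\qquad z_k=v_ky_k,\qquad r_k=(1-2v_k)y_k. \tag{1}$$

*Then $k\in I(v)$ if and only if $r_k>0$.*

*Proof.* Let $V=\operatorname{diag}(v)$. In both cases $\mathrm{Id}-AV$ is invertible, so $y$ is well defined. Put $\xi=(\mathrm{Id}-VA^T)t$. Then $y^T\xi=c^Tt$. Along the edge from $v$ in direction $k$ only $\xi_k$ changes. It increases if $v_k=0$ and decreases if $v_k=1$. □

Thus linear functions on deformed cubes are triangular. Conversely, we may specify a linear program on a deformed cube by prescribing each $y_k$ as an arbitrary affine function of the earlier $z_j$. Since $r_j=y_j-2z_j$, we may use the earlier $r_j$ as well.

## 3 Randomized Pivot Rules

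The following two rules are those of [9].

**Definition 3.1** *RM moves from $v$ to an improving neighbor $w$ with the largest in-degree, that is, with the smallest $|I(w)|$. Ties are broken uniformly at random.*

**Definition 3.2** *RRE optimizes over a face $F$ as follows. If it starts at the bottom of $F$ and $\dim F>0$, it first takes a uniformly random edge of $F$. Then it performs* stages *until it reaches the top of $F$. In a stage, it calls itself on the face spanned by the edges of $F$ that leave the current vertex.*

We write $\tau(F,v)$ for the expected number of steps of RRE on $F$ from $v$, and $\tau(F)$ if $v$ is the bottom. A stage on a face $G$ leads from the bottom of $G$ to its top and has expected cost $\tau(G)$. So, once the first step has been chosen, the sequence of stages in $F$ is deterministic. It is the bottom-top path of [9].

**Lemma 3.3** *Let $F$ be the product of a cube $G$ and a segment. Suppose that both copies of $G$ are oriented alike and that all edges between them point the same way. Then $\tau(F)=\tau(G)+1$.*

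*Proof.* We use induction on $\dim G$, the case of a point being clear. If the first step is along the segment, the expected total is $1+\tau(G)$. Otherwise it leads to a neighbor $w$ of the bottom of $G$. The first stage then runs on the product of the segment with a proper face of $G$, and the later stages are those for $G$. By induction the expected total is $2+\tau(G,w)$. Its average over $w$ is $\tau(G)+1$. □

## 4 Analysis of RM and RRE beyond the Klee-Minty Cubes

RM is optimal on Klee-Minty cubes, but on other deformed cubes it has the largest possible exponential growth rate.

**Theorem 4.1** *For every sufficiently large $d$ there is a linear program on a deformed $d$-cube, of encoding length polynomial in $d$, with a vertex from which RM takes at least*

$$2^{\,d-O(d\log\log d/\log d)}$$

*steps, however ties are broken.*

RRE is subexponential on all deformed cubes, and the exponent $2/3$ below is best possible.

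**Theorem 4.2**

*(a) For every triangular AOF on the $d$-cube and every starting vertex, RRE takes at most $d^2\exp(3d^{2/3})$ expected steps. This applies to all linear programs on deformed cubes and to all Matoušek functions.*

*(b) For every sufficiently large $d$ there is a linear program on a deformed $d$-cube, of encoding length polynomial in $d$, on which RRE takes $\exp(\Omega(d^{2/3}))$ expected steps from the bottom vertex.*

In particular, on deformed cubes the worst case of RRE is asymptotically worse than that of Random-Facet. Without triangularity, RRE is exponential.

**Theorem 4.3** *For every $d\ge1$ there is a linear program on a combinatorial $d$-cube on which RRE takes at least $2^{d/7-1}/d$ expected steps from the bottom vertex.*

We make no claim about the encoding length in Theorem 4.3. We also do not determine the best constants in the exponents of Theorems 4.2 and 4.3.

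The last result shows that the Klee-Minty cube is the worst case for RRE among the Matoušek functions that can be realized geometrically.

**Proposition 4.4** *If a Matoušek function on the $d$-cube is induced by a linear program, then RRE takes exactly $d$ expected steps from the bottom, and at most $\lfloor(d+1)^2/4\rfloor$ from any vertex.*

The constructions are in the tradition of simulating counters by linear programs, as in [5]. The locks in the proof of Theorem 4.1 imitate the handshakes of asynchronous circuits. The proof of Theorem 4.3 doubles the running time by adding a constant number of dimensions, as Schurr and Szabó [15] do for abstract cubes.

# Appendix

## Proof of Theorem 4.1

We build a counter from $m$ blocks and single out a set of *legal* vertices, within which every path to the top is long. Then we add a few directions that make each illegal neighbor unattractive to RM.

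**Colors.** For numbers with a fixed number of binary digits, write $N\to N'$ if $N'$ arises from $N$ by complementing some digit 1 and all less significant digits. These are the arcs of a Klee-Minty cube. They include $N\to N-1$ for $N>0$.

Fix $n\ge1$ and put $\ell=\lceil\log_2(2n+1)\rceil+1$. Choose even numbers $\gamma_0,\dots,\gamma_{2^n}\in[0,2^\ell)$ with $\gamma_0=\gamma_{2^n}=0$ such that every arc $N\to N'$ between $n$-digit numbers satisfies

$$\gamma_{N'+1}\ne\gamma_N\ \text{ if } N'\ne N-1,\qquad\quad \gamma_{N'}\ne\gamma_{N+1}\ \text{ if } N\ne2^n-1. \tag{2}$$

Each condition compares two distinct indices below $2^n$. An index $t$ occurs in at most $2n$ conditions, one for each arc at $t$ or at $t-1$. So the numbers can be chosen greedily. We write $\bar R=2^{\ell+1}-1-R$.

**Blocks.** A block has $B=n+\ell+7$ directions: *flags* $g,h$, *data* $u_1,\dots,u_n$, a *register* $w_0,\dots,w_\ell$, and a *lock* $l_1,\dots,l_4$. In terms of its *input* $x$, we set

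$$\begin{gathered}
y(g)=y(h)=y(u_1)=x,\qquad y(u_{i+1})=r(u_i),\\
y(w_0)=y(l_1)=\dots=y(l_4)=r(u_n),\qquad y(w_{i+1})=r(w_i).
\end{gathered}$$

The first block has input $-1$, and each block passes the input $r(l_3)-r(l_1)-1$ to the next. All inputs and all $r$-values are odd integers.

The *word* of a block is the list of the integers $(1+r)/2$. We denote its entries by the names of the directions. The words of all blocks determine the vertex. For block $i$ with input $x_i$, put $\iota_i=(1+x_i)/2$. Then $\iota_1=0$, and $\iota_{i+1}$ equals $l_3-l_1$ of block $i$.

If $x=\pm1$, the word is a 0/1-vector whose ones mark the outgoing directions. We write it as $(gh,N,R,\lambda)$, reading data and register as binary numbers $N$ and $R$. Steps act as follows.

- A step in a flag or lock direction changes only that entry, from 1 to 0.
- A register step follows an arc $R\to R'$.
- A data step follows an arc $N\to N'$ and complements $R$ and $\lambda$.

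A change of the input from $\pm1$ to $\mp1$ complements the whole word.

**Legal vertices.** Let $h_N=1$ for $N=2^n-1$, and $h_N=0$ otherwise. The *running* words are, for $0\le N<2^n$,

$$\begin{array}{ll}
(1h_N,\,N,\,\bar\gamma_{N+1},\,1111), & (1h_N,\,N,\,\bar\gamma_{N+1},\,0111),\\
(1h,\,N,\,R,\,0011) & \text{with } h\in\{0,1\} \text{ and } R\ge\gamma_N,\\
(10,\,N,\,\gamma_N,\,0001), & (10,\,N,\,\gamma_N,\,0000).
\end{array}$$

Those with lock $0001$ are called *waiting*. The all-ones word $\mathbf 1$ is running. The *clearing* words are $\mathbf 1$, $(11,0,0,0000)$, and $(10,0,0,0000)$. Steps in $u_1$, $h$, $g$ lead through them to the zero word $\mathbf 0$. Blocks with index above $m$ are regarded as permanently zero.

A vertex is *legal* if all words are zero, or if there is a *current* block $j$ such that

- the blocks before $j$ are waiting and block $j$ is running;
- block $j+1$ is zero, or it is clearing and block $j$ has lock $0111$;
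- all later blocks are zero.

The current block is the last nonzero block with $\iota=0$.

**Lemma A.1** *Consider a step from a legal vertex with current block $j$.*

*(i) A step in a block $i<j$ changes only that block, and its result is illegal.*

*(ii) A step in block $j$ or $j+1$ changes at most that block and the next. Afterwards all entries of block $j+2$ are equal, and all later blocks are zero with $\iota=0$.*

*Proof.* In case (i), the step sets $g=0$, or sets $l_4=0$, or makes $R$ odd, so block $i$ is no longer waiting. It preserves $l_1=l_3$. Hence block $i+1$ stays nonzero with $\iota=0$, and the result is illegal.

In case (ii), the block after the one where the step is made is zero or clearing, so $r(l_1)=r(l_3)$ holds there. A change of its input multiplies all its $r$-values by a common factor. Hence it still passes on $-1$. Block $j+2$ was zero, so its entries remain equal. □

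**Lemma A.2** *Every nonzero legal vertex has a legal improving neighbor. Every directed path of legal vertices from $(\mathbf1,\mathbf0,\dots,\mathbf0)$ to the zero vertex has at least $2^{nm}$ steps.*

*Proof.* Depending on the lock of the current block $j$, the following step is legal.

- Lock $1111$: step in $l_1$. If $j<m$, block $j+1$ becomes the clearing word $\mathbf1$.
- Lock $0111$: make the next clearing step in block $j+1$. If that block is zero, step in $l_2$. This is legal since $\bar\gamma_{N+1}>\gamma_N$.
- Lock $0011$: step in $h$ if $h=1$, or else decrease $R$ by one if $R>\gamma_N$, or else step in $l_3$. In the last case, if $j<m$, block $j+1$ becomes current with word $\mathbf1$.
- Lock $0001$: step in $l_4$.
- Lock $0000$: make the data step $N\to N-1$, or step in $g$ if $N=0$.

Now consider any legal step in the current block. A data step complements the lock, so the lock must be $1111$ or $0000$.

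From lock $1111$, a data step gives $(1h_N,N',\gamma_{N+1},0000)$. This word is not running, because either $h_N=1$ or (2) applies. From lock $0000$, it gives $(10,N',\bar\gamma_N,1111)$. By (2), this word is running only for $N'=N-1$.

Lock steps can only follow the order $1111,0111,0011,0001,0000$. A step in $g$ is legal only if it produces $\mathbf0$.

Therefore a run of block $j$ from the current word $\mathbf1$ to $\mathbf0$ passes through all $2^n$ values of $N$, and through a waiting word for each of them. If $j<m$, entering the waiting word starts a run of block $j+1$. By Lemma A.1(i), that run must finish before block $j$ moves again. Induction gives the bound. □

Next we detect illegal steps by few linear inequalities.

**Lemma A.3** *There are at most $3\cdot2^{3B}+2$ affine functions of the words, called* tests*, with the following properties. They are integral at all vertices and nonpositive at all legal vertices. At every illegal improving neighbor of a legal vertex, some test is positive.*

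*Proof.* Put $\Lambda=6B+2$. We treat the two cases of Lemma A.1 separately.

*Steps before the current block.* For $i<m$, let $D_i$ be the value of $(1-g)+(1-l_4)+w_\ell$ in block $i$, and let $g_{i+1}$ be the flag $g$ of block $i+1$. Put

$$\psi_i=D_i+3(g_{i+1}-\iota_{i+1}-1),\qquad \Psi_\rho=\sum_{i\equiv\rho\ (2)}\Lambda^{m-i}\psi_i\qquad(\rho=0,1).$$

At a legal vertex we have $\psi_i=0$ for $i<j$. For all other $i$ we have $g_{i+1}-\iota_{i+1}\le0$, and so $-6\le\psi_i\le0$.

A step in a block $i<j$ makes $\psi_i\ge1$ and leaves the other terms of the same parity unchanged. The earlier ones vanish and the later ones are outweighed. So the corresponding $\Psi_\rho$ becomes positive.

*Steps in block $j$ or $j+1$.* Let $W_i\in\mathbb Z^{3B}$ be the concatenation of the words $i,i+1,i+2$. Let $X$ be the set of all nonzero $W_i$ that occur at legal vertices in positions with $\iota_i=0$. The elements of $X$ are 0/1-vectors with first entry 1.

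We claim that the result of the step is legal if it has $W_j\in X\cup\{0\}$. This is clear for $W_j=0$. Otherwise, the third word of $W_j$ is $\mathbf0$ or $\mathbf1$ by Lemma A.1(ii). In a legal vertex, such a word is followed by zero words only. So the words from position $j$ on agree with a final segment, beginning with $\iota=0$, of some legal vertex. They are preceded by waiting words, and the claim follows.

Let $\mathcal F$ consist of the linear forms $-\omega_k$ and $\omega_k-\omega_1$ for $\omega\in\mathbb R^{3B}$, together with

$$f_\zeta(\omega)=\omega_1-\sum_{\zeta_k=0}\omega_k-\sum_{\zeta_k=1}(\omega_1-\omega_k)$$

for each 0/1-vector $\zeta\notin X$ with $\zeta_1=1$. Then $|\mathcal F|\le2^{3B}$. These forms are nonpositive on $X\cup\{0\}$ and have absolute value at most $3B$ on 0/1-vectors.

At any integer vector $\omega\notin X\cup\{0\}$ with $\omega_1\in\{0,1\}$, some form is at least 1. Indeed, either one of the inequalities $0\le\omega_k\le\omega_1$ fails, or $f_\omega(\omega)=1$.

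For $f\in\mathcal F$ and $\rho=0,1,2$, define

$$\Phi_{f,\rho}=\sum_{i\le m,\ i\equiv\rho\ (3)}\Lambda^i\big(f(W_i)-3B\,\iota_i\big).$$

At a legal vertex, every bracket lies in $[-6B,0]$. After an illegal step in block $j$ or $j+1$, we have $W_j\notin X\cup\{0\}$. The input of block $j$ is still $-1$, so the first entry of $W_j$ is 0 or 1. Choose $f$ with $f(W_j)\ge1$ and $\rho\equiv j$. The later terms vanish by Lemma A.1(ii), and the earlier ones are unchanged and outweighed. So $\Phi_{f,\rho}>0$. □

To finish the construction, append for each test $\Theta$ a group of $4B+1$ directions with $y=2\Theta-1$. These values are odd and hence nonzero. Start at $(\mathbf1,\mathbf0,\dots,\mathbf0)$, with all appended coordinates equal to 0.

At a legal vertex $v$, no appended direction is outgoing. By Lemma A.1, a step changes the number of outgoing block directions by at most $2B$. So a legal improving neighbor has out-degree at most $|I(v)|+2B$, while an illegal one has out-degree at least $|I(v)|-2B+(4B+1)$. By Lemma A.2, RM therefore visits only legal vertices and takes at least $2^{nm}$ steps.

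Given $d$, take $n=\lfloor\frac14\log_2d\rfloor$. Then $B=n+O(\log\log d)$, and there are $O(B\,2^{3B})=O(d^{4/5})$ appended directions. Choose $m$ as large as possible, and fill up to dimension $d$ with directions that have $y=-1$ and coordinate 0. Then

$$nm=\frac nB\big(d-O(d^{4/5})\big)=d-O\Big(\frac{d\log\log d}{\log d}\Big).$$

The entries of $A$ and $c$ have polynomially many bits, and so do those of the vector $\beta$ from Section 2. □

## Proof of Theorem 4.2

### The upper bound

Call the smallest direction of a stage its *leader*. In a triangular AOF, the leaders of consecutive stages strictly increase. Indeed, a stage with leader $k$ does not affect the directions below $k$, which were not outgoing, and $k$ is not outgoing at its end. In a $d$-cube there are thus at most $d$ stages, and one with leader $k$ has dimension at most $d-k+1$.

Put $E(d)=\exp(3d^{2/3})$ and $T(d)=dE(d)$. It suffices to show that $\tau(F)\le T(d)$ for every triangular $d$-cube $F$. We use induction on $d$, the case $d=0$ being trivial.

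Suppose that the first step has direction $j$. The first stage has dimension at most $d-1$. By triangularity it contains $1,\dots,j-1$, so these directions are not outgoing at its end. Hence every later stage has a leader $k\ge j$. We also have $k\ge2$, since after a step in direction 1 that direction is never outgoing again. As $j$ is uniform, a later stage with leader $k$ occurs with probability at most $k/d$. Therefore

$$\tau(F)\le1+T(d-1)+\frac1d\sum_{i=1}^{d-1}(i+1)\,T(d-i). \tag{3}$$

Let $\lambda=2d^{-1/3}$ and $\rho=e^{-\lambda}$. By concavity, $E(d-i)\le\rho^iE(d)$. Since $\sum_{i\ge1}(i+1)\rho^i\le2\rho/(1-\rho)^2$, inequality (3) gives

$$\tau(F)\le1+(d-1)E(d)\Big(\rho+\frac{2\rho}{d(1-\rho)^2}\Big).$$

From $1-\rho\ge\lambda e^{-\lambda/2}$ and $\lambda\le2$ we obtain $(1-\rho)^3/\rho\ge\lambda^3/e>2/d$. So the last bracket is at most 1, and $\tau(F)\le T(d)$. This proves (a).

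### The lower bound

The cube consists of $n$ levels, each of size $O(L)$ with $L=\Theta(\sqrt n)$. With probability $\Omega(L/n)$, an early random step of RRE hits a *trigger* of the first level. This causes $\Omega(L)$ calls on the remaining levels. The construction must tolerate the coordinates that were fixed by the preceding random steps.

**Levels.** A level has $6L+3$ directions: a *switch* $b$, *triggers* $a_1,\dots,a_L$, and directions $q_0,\dots,q_L$ and $e_0,\dots,e_{4L}$. In terms of its input $x$, we set

$$\begin{aligned}
y(b)&=-x, & \mu&=-z(b),\\
y(a_i)&=2\mu-x, & \nu&=-\textstyle\sum_i z(a_i),\\
y(q_i)&=2\nu-2\mu-(2i-1)x, & \pi&=\textstyle\sum_i(-5)^iz(q_i),\\
y(e_0)&=K\mu+H\pi-x, & y(e_i)&=2\mu+4z(e_{i-1})-x\quad(i\ge1).
\end{aligned}$$

The first level has input 1, and each level passes on

$$x'=K'\mu+x+2\sum_{k=1}^{4L}\sigma_k\,z(e_{k-1}).$$

Here $\sigma_1,\sigma_2,\dots$ repeats the pattern $-1,-1,1,1$, and $H=2\cdot4^{4L}$. We choose first $K$ and then $K'$ as even integers such that $y(e_0)>0$ and $x'>0$ whenever $x=\mu=1$. They can be taken of size $2^{O(L)}$, so the encoding length is polynomial.

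At each vertex, the $y$-values of a level and its output $x'$ are odd multiples of $x$. In particular, they are nonzero. The levels after the first are oriented like the cube with one level fewer if $x'>0$, and oppositely if $x'<0$.

Let $o$ be the vertex with $b=q_i=1$ and $a_i=e_i=0$ in every level. If $x>0$ and $b=1$, then $\mu=x$, and the definitions give

$$y(b)<0,\qquad y(a_i)>0,\qquad y(q_i)<0,\qquad y(e_i)>0,\qquad x'>0.$$

For a set $J$ of directions, let $F(J)$ be the face in which the coordinates in $J$ are fixed opposite to $o$. The other directions are *free*. Call $J$ *admissible* if it contains no switch. The signs above show:

$(\ast)$ *If $J$ is admissible, the bottom of $F(J)$ differs from $o$ exactly in $J$. If RRE starts there with a direction $k$ that is not a switch, its first stage is the call on $F(J\cup\{k\})$.*

Now suppose that there are at least two levels. Write $J=J^0\cup J'$, where $J^0$ is the part in the first level. Let $F'$ be the face defined by $J'$ in the cube with one level fewer. Let $N$ be the number of triggers in $J^0$, and let $Q$ be the number of $s\in\{0,\dots,L-1\}$ for which $e_{4s+1},\dots,e_{4s+4}$ are all free. Call $J^0$ *good* if $N$ is even, $N<L$, and $b,q_N,q_{N+1}$ are free.

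**Lemma A.4** *Let $J$ be admissible and $J^0$ good. If the first step of RRE from the bottom of $F(J)$ is in a trigger $a$ of the first level, then the remaining expected cost is at least $Q\cdot\tau(F')$.*

*Proof.* We follow the stages in $F(J)$. In the first level, the fixed $a_i$ and $e_i$ have value 1, and the fixed $q_i$ have value 0.

Suppose that $\mu=0$, $\nu=M$, and $q_M=1$. Since $\sum_{k\ge1}(2k+1)5^{-k}=\frac78$,

$$\sum_{i\le M}(-5)^iz(q_i)\ \text{ is nonzero and has sign } (-1)^M. \tag{4}$$

The first stage ends at the top of $F(J\cup\{a\})$. There $b=0$, so $\mu=0$. The free triggers other than $a$ are 0, so $\nu=N+1$. A free $q_i$ equals 1 exactly if $i\le N+1$. By (4), $\pi<0$. Hence all $y(e_i)$ are negative and all free $e_i$ are 0.

The later levels are at the top or the bottom of $F'$, according to the sign of $x'$. At either vertex, all or none of the directions of $F'$ are outgoing. Thus every subsequent stage also ends with the later levels at the top or the bottom of $F'$.

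The second stage consists of the single step that resets $a$ to 0. Now $\nu=N$ and $y(q_{N+1})=-1$. The term of $q_{N+1}$ in $\pi$ is $5^{N+1}$ until the next stage resets $q_{N+1}$, and it is 0 afterwards. By (4), $\pi\ge1$ from now on. No other free direction among $b$, the $a_i$, and the $q_i$ is outgoing again.

Call the least $k$ with $e_k=0$ the *front*. Then

$$\begin{gathered}
y(e_0)\ge H-1,\qquad y(e_i)\ge3y(e_{i-1})\quad(1\le i\le k),\\
-4^{i-k}/3<y(e_i)<0\quad(i>k).
\end{gathered}$$

So $e_k$ is the only outgoing free direction among the $e_i$, and the next stage sets it to 1. The front therefore runs through the free indices, one per stage.

For $k\ge1$, the terms of $x'$ involving $e_0,\dots,e_{k-1}$ have a sum with sign $\sigma_k$ and absolute value at least $H-1$. The remaining terms have a sum of absolute value less than $4^{4L}$. Hence $x'$ has sign $\sigma_k$.

Consider four consecutive free indices $4s+1,\dots,4s+4$. The stage with front $4s+1$ keeps $x'$ negative, so no direction of $F'$ is outgoing at its end. The next stage changes only $e_{4s+2}$ and makes $x'$ positive. The later levels are now at the bottom of $F'$. The following stage runs on the product of $F'$ with the direction $e_{4s+3}$, and $x'>0$ throughout this face. By Lemma 3.3 it costs at least $\tau(F')$. There are $Q$ such quadruples. □

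In the cube with $k$ levels, put each direction into $J$ independently with probability $p$. Let $f_k(p)$ be the expectation of $\tau(F(J))$, where inadmissible sets contribute 0.

**Lemma A.5** *For $k\ge2$, $0\le p\le\frac12$, and $\delta>0$,*

$$f_k(p)\ge\frac{L^2}{512}\int_0^\delta e^{-(6L+3)\theta}\,f_{k-1}\big(1-(1-p)e^{-\theta}\big)\,d\theta .$$

*Proof.* By $(\ast)$, until a switch is chosen, the first steps of the nested calls of RRE list the free directions in uniformly random order. Generate this order by independent exponential clocks of rate 1. Let $\theta$ be the first time at which a clock of the first level rings. Let $J''$ be $J'$ together with the directions of later levels that ring before $\theta$. All choices of RRE after time $\theta$ use fresh randomness.

Suppose that $J^0$ is good, $J''$ is admissible, and the direction ringing at time $\theta$ is a trigger. Then RRE calls itself on $F(J^0\cup J'')$, and Lemma A.4 applies to that call.

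Given $J^0$, the event that this direction is a trigger has density at least $(L-N)e^{-(6L+3)\theta}$ at time $\theta$. Given also $\theta$, the set $J''$ contains each direction of the later levels independently with probability $1-(1-p)e^{-\theta}$.

It remains to bound the expectation of $(L-N)\,Q\,\mathbf 1[J^0\text{ good}]$. We have

$$\mathbb E\big[(L-N)\mathbf 1[N\text{ even}]\big]=L(1-p)\Pr[\operatorname{Bin}(L-1,p)\text{ even}]\ge L/4 .$$

Independently, $b$ is free with probability at least $\frac12$, the two required $q_i$ are free with probability at least $\frac14$, and $\mathbb E\,Q\ge L/16$. The product of these bounds is $L^2/512$. □

Take $L=\lceil64\sqrt n\rceil$ and $\delta=1/(2n)$, with $n$ so large that $e^{-(6L+3)\delta}\ge\frac12$. We claim that

$$f_k(p)\ge2^{k-2}\qquad\text{for }1\le k\le n\text{ and }0\le p\le(n-k)\delta .$$

For $k=1$, the switch is free with probability at least $\frac12$, and then $\tau(F(J))\ge1$. The induction step follows from Lemma A.5, because $1-(1-p)e^{-\theta}\le p+\delta$ and $\frac{L^2}{512}\cdot\frac\delta2\ge2$.

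Thus RRE needs $f_n(0)\ge2^{n-2}$ expected steps from the bottom of a deformed cube of dimension $n(6L+3)=O(n^{3/2})$. Intermediate dimensions are obtained by taking products with segments and applying Lemma 3.3. This proves (b). □

## Proof of Theorem 4.3

Let $C$ be a dominant $m$-cube with matrix $A$, objective function $c$, and bottom $o$. We construct a dominant $(m+7)$-cube $\hat C$ with an objective function such that

$$\tau(\hat C)\ge\frac{2m}{m+7}\,\tau(C). \tag{5}$$

Starting from an ordinary cube of dimension between 1 and 7, this gives $d\cdot\tau\ge2^{d/7-1}$ in every dimension $d$.

We need two facts about $C$. First, let $c^\circ_k=2o_k-1$. If $c$ is replaced by $c^\circ$ in (1), then $\|y\|_\infty\le2$ and $\|Az\|_\infty<1$. So $y$ has the signs of $c^\circ$, and every edge points towards $o$.

Second, let $o^j$ be the neighbor of $o$ in direction $j$, and let $z(v)$ be the vector in (1) for the objective function $c$. With $V=\operatorname{diag}(o)$, the vector

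$$(\mathrm{Id}-VA)\big(z(o^j)-z(o)\big)$$

has $j$-th entry $\pm y_j(o^j)\ne0$, and all its other entries vanish. So the $m$ differences $z(o^j)-z(o)$ are linearly independent. Hence there is an affine function $\varphi$ with $\varphi(z(o))=1$ and $\varphi(z(o^j))=-1$ for all $j$.

Add seven directions $b,e_0,\dots,e_5$. Writing $y^C$ and $z^C$ for the old components, set

$$\begin{aligned}
y(b)&=-1,\qquad \mu=-z(b),\\
y(e_0)&=1-\mu+\varepsilon\varphi(z^C),\\
y(e_i)&=2\mu+2z(e_{i-1})-1\qquad(1\le i\le5),\\
y^C&=c+\kappa\,(c^\circ-c)+Az^C,\qquad \kappa=1-\mu-z(e_1)+z(e_3)-z(e_5).
\end{aligned}$$

This is a system of the form (1). Multiplying its variables $y_k$ by positive factors $p_k$ preserves all signs and multiplies the matrix entry in position $(k,j)$ by $p_k/p_j$. Choose factors that decrease rapidly along $b,e_0,\dots,e_5,C$, with one common factor for $C$. For $\varepsilon=0$ the resulting matrix is dominant, and it remains so for small $\varepsilon>0$.

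We take $\varepsilon$ so small that all signs that are nonzero at $\varepsilon=0$ are preserved. Finally, we perturb the objective function slightly to remove any remaining zeros. Only nonzero signs are used below, so this perturbation is harmless.

At a vertex with $e_0=0$, the term $\varepsilon\varphi$ affects only $y(e_0)$. It follows that the vertex with $b=1$, all $e_i=0$, and old part $o$ is the bottom of $\hat C$. With probability $m/(m+7)$, the first step of RRE is in an old direction. After such a step, $b,e_1,\dots,e_5$ are outgoing, but $e_0$ is not. The first stage therefore keeps $e_0=0$, and it ends with $b=0$ and all $e_i=0$.

Say that a vertex is in *phase* $k\in\{0,\dots,6\}$ if $b=0$, and $e_i=1$ exactly for $i<k$. At $\varepsilon=0$, in phase $k$ we have $y(e_i)=1$ for $i\le k$ and $y(e_i)=-1$ for $i>k$. So for $k\le5$, the only outgoing new direction is $e_k$, and each stage advances the phase by one. Computing $\kappa$ shows that the old directions are oriented by the following objective functions.

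| phase | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| objective function | $c^\circ$ | $c^\circ$ | $c$ | $c$ | $c^\circ$ | $c^\circ$ | $c$ |

The stage from phase 0 to phase 1 takes the old part to $o$, and the next stage changes only $e_1$. The stage from phase 2 to phase 3 thus runs on the product of $C$ with a segment. By Lemma 3.3 it costs at least $\tau(C)$.

The next stage changes only $e_3$. The stage from phase 4 to phase 5 returns the old part to $o$, and the one after it changes only $e_5$. The last stage runs on $C$ from its bottom and costs $\tau(C)$. This proves (5). □

## Proof of Proposition 4.4

We use the following result of Weber and Gärtner [16, Lemmas 4.3 and 4.4], which rests on the Holt-Klee condition. If a Matoušek function is induced by a linear program, then there is a rooted forest on the directions such that a step in direction $j$ changes $I(v)$ exactly in the set $D_j$ consisting of $j$ and its descendants. This property is inherited by faces.

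We show by induction that $\tau(F)=d$ for every such $d$-cube $F$. After a first step in direction $j$, the first stage has the directions outside $D_j$ and costs $d-|D_j|$. If $j$ is a root, this stage does not affect $D_j$, and RRE has reached the top.

Otherwise, a step outside $D_j$ changes the status of all of $D_j$ exactly when it changes the status of the parent of $j$. The parent is outgoing before the stage and not after it. So exactly one more stage follows, with direction set $D_j$ and cost $|D_j|$.

The sets $D_j$ of the roots partition the directions. Hence

$$\tau(F)=d+1-\frac1d\sum_{j\text{ root}}|D_j|=d.$$

The rest of the argument is as in [9]. From an arbitrary vertex, the expected cost is $|I_1|+|I_2|+\cdots$, where $I_1,I_2,\dots$ are the direction sets of the stages. Consecutive sets are disjoint, and $I_i\subseteq\{i,\dots,d\}$ because the leaders increase. So the sum is at most

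$$d+(d-2)+(d-4)+\cdots=\lfloor(d+1)^2/4\rfloor .\qquad\square$$
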